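# Tight Profit Bounds for Truthful Automated Bidding with Costly Impressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing et al. (IJCAI 2023) study auctions of divisible items to value maximizers with public values and private constraints on budget and return on investment (ROI). They describe truthful auctions by a threshold ROI function of the budget. This function may be irregular, but it is monotone in the auctions they propose. We determine how much this restriction loses when impressions have public costs and the platform maximizes profit.

For budgets in $[1,H]$, and in the worst case over markets and priors, the best auction with monotone thresholds earns exactly a $1/(2+\ln H)$ fraction of the first-best profit. For unrestricted truthful auctions the fraction is exactly $1/2$. For thresholds with $k$ monotone pieces it is $(1+o(1))\min\{1/2,\ k(1-H^{-1/k})/\ln H\}$ as $H\to\infty$, uniformly in $k$.

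The fraction $1/2$ is also attained without a prior, in expectation over one random number drawn before the campaign. This auction is truthful for every draw and needs neither a large market nor bounds on the types.

## 1 Introduction

An advertiser who uses automated bidding reports a budget and an ROI target, and wants as much value as these constraints allow. Xing et al. [2023] characterized the truthful auctions for such advertisers when values are public. From one bidder's point of view, an auction is summarized by its *threshold ROI*: for each budget, the largest target at which that budget can be spent in full.

Truthfulness allows this function to rise and fall many times. Xing et al. identify this irregularity as the obstacle to optimization, and turn to rank score auctions, whose thresholds are non-increasing. Liu, Shen and Wang [2026] later showed that market clearing, where a larger budget also faces weakly worse terms, earns half of the first-best revenue. This may suggest that irregular thresholds can be ignored.

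In this work, we show that they cannot be ignored once impressions have a cost. A platform pays publishers, gives up other sales channels, and bears the effect of ads on its users. A revenue guarantee says nothing about what remains after these costs. For example, market clearing with reserve prices equal to costs can earn zero profit while the first-best profit is almost the whole budget.

The difficulty comes from the interaction of the two constraints. A bidder with a demanding ROI target can only buy at nearly cost price. Any such offer is also open to a bidder with a lax target, and it leaves almost no profit if it exhausts her budget. Our solution is to offer only a sparse set of cumulative values, so that a budget is rarely exhausted at cost price. The resulting threshold is a sawtooth, and we prove that its number of teeth is optimal up to one.

Our contributions are the following, where budgets lie in $[1,H]$ unless stated otherwise.

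- We construct a lottery over truthful auctions that earns half of the first-best profit in expectation, in every market and for all positive budgets and targets. No larger constant is possible, even with a known prior and public budgets.
- We prove that auctions with monotone thresholds, tuned to the prior, have worst-case ratio exactly $1/(2+\ln H)$. The upper bound covers every choice of rank scores. Other truthful auctions can therefore beat that family by an unbounded factor as $H$ grows.
- We determine asymptotically the trade-off between profit and the number of monotone pieces. Ratio $1/2$ requires at least $(\ln H)/L_0$ pieces, where $L_0\approx1.594$, and $\lceil(\ln H)/L_0\rceil+1$ pieces suffice.
- We show that with neither a prior nor a random draw, the optimal guarantee is $1/(1+H)$, allowing an arbitrarily small additive loss.

The impossibility results use positive costs. They make no claim about the optimal ratio for revenue alone.

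## 2 Preliminaries

We first describe the costs that we have in mind, and then give the formal model.

### 2.1 Costs in the Advertising System

Showing the ad of bidder $i$ on impression $j$ costs the platform a public amount $c_{i,j}\ge0$. This may be a payment to a publisher or an estimate of harm to the user.

It may also be an opportunity cost. If unsold impressions go to a backfill buyer at known prices, then profit is the revenue that the auction adds to the backfill revenue. Zero costs give the model of Xing et al.

### 2.2 Auction Model

A *market* has $n$ bidders, $m$ items, public values $v_{i,j}>0$ and public costs $c_{i,j}\ge0$. An allocation is a matrix $a\ge0$ with $\sum_i a_{i,j}\le1$ for all $j$. As in Xing et al., fractions may be read as probabilities, with constraints holding in expectation. Write
$$v_i(a)=\sum_j v_{i,j}a_{i,j},\qquad c_i(a)=\sum_j c_{i,j}a_{i,j}.$$

Bidder $i$ has a private type $t_i=(B_i,R_i)$ with $R_i>0$. Her budget lies in a domain $\mathcal B$, which is either $[1,H]$ or $(0,\infty)$. The most she can pay for cumulative value $v$ is
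$$\ell_i(v)=\min\{B_i,\ v/R_i\}.$$
Her utility from value $v$ and payment $p$ is $v$ if $p\le\ell_i(v)$, and $-\infty$ otherwise.

**Definition 2.1.** An *auction* is a measurable map from reports to an allocation and payments. It is *truthful* if, whatever the others report, a true report satisfies the bidder's constraints and maximizes her utility.

A *lottery* draws a truthful auction independently of the reports. The draw can be announced in advance. The random rank scores in the experiments of Xing et al. are an example.

The *profit* is $\sum_i(p_i-c_i(a))$. The *first-best profit* ignores incentives:
$$\mathrm{OPT}(\boldsymbol t)=\max_a\sum_i\big(\ell_i(v_i(a))-c_i(a)\big).$$

Fix a bidder and the other reports, and let $v(B,R)$ be the value that she receives. Her *threshold ROI* is
$$\operatorname{thr}(B)=\sup\{R: v(B,R)\ge BR\},\qquad \sup\varnothing=0.$$

**Definition 2.2.** A truthful auction with $\mathcal B=[1,H]$ has *$k$ pieces* if, for every bidder and all reports of the others, $[1,H]$ splits into at most $k$ intervals on each of which $\operatorname{thr}$ is monotone.

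The intervals may depend on the other reports. Rank score auctions have one piece: the proof of Theorem 4.1 of Xing et al. computes their threshold, and it is non-increasing for all competing bids.

**Definition 2.3.** The *profit ratio* is
$$\alpha(k,H)=\inf_{\text{market, prior}}\ \sup_{\text{auction with }k\text{ pieces}}\ \frac{\mathbb E[\text{profit}]}{\mathbb E[\mathrm{OPT}]}.$$
Priors may be correlated and must have $\mathbb E[\mathrm{OPT}]>0$. We write $\alpha(\infty,H)$ when all truthful auctions are allowed.

Finally, let $\rho(x)=(1-e^{-x})/x$, which is decreasing on $(0,\infty)$. Let $L_0=1.5936\ldots$ be the solution of $\rho(L_0)=1/2$.

## 3 Limits of Truthfulness

### 3.1 Conditions for Truthfulness

This section bounds the profit of truthful auctions. All proofs are in Appendix A. We need the following part of the characterization of Xing et al., which we prove again in the form used here.

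**Lemma 3.1.** *Fix a truthful auction, a bidder and the other reports. Let $g(B)=\sup_R v(B,R)$.*

1. *If some report yields value $v'$ and a payment of at most $\min\{B,v'/R\}$, then $v(B,R)\ge v'$.*
2. *The function $g$ is non-decreasing, and $v(B,R)=g(B)$ whenever $R<g(B)/B$. Hence $\operatorname{thr}(B)=g(B)/B$.*
3. *If $B'\in\mathcal B$ and $B'\ge v(B,R)/R$, then $g(B')\ge v(B,R)$.*

All our examples use the *unit-cost market*. It has $n$ bidders and one item, whose value and cost both equal $nH$ for every bidder. Delivering value $v$ costs $v$. When all targets are below $1$, the first-best allocation gives bidder $i$ value $B_iR_i$, so
$$\mathrm{OPT}=\sum_i B_i(1-R_i).$$

A bidder with $R$ near $1$ should receive a large value, and a bidder with $R$ near $0$ should receive almost nothing. Truthfulness forces the opposite order.

**Theorem 3.2.** *For every $n$ and $\xi>0$, the unit-cost market has an i.i.d. prior with all budgets equal to $1$ under which every truthful auction earns at most $(1/2+\xi)\,\mathbb E[\mathrm{OPT}]$.*

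If the types are chosen after the auction is fixed, the budget can also be placed where it does the most harm.

**Theorem 3.3.** *Let $n=1$, $\mathcal B=[1,H]$ and $0<\delta\le1/(1+H)$. For every truthful auction in the unit-cost market, some type has $\mathrm{OPT}\ge\delta$ and yields profit at most*
$$\frac{\mathrm{OPT}}{(1-\delta)(1+H)}.$$

### 3.2 Structures of Profitable Thresholds

Call $1-\operatorname{thr}(B)$ the *mark-up* at budget $B$, and consider a bidder with target $1-\varepsilon$. The platform has two ways to earn a constant share of her first-best profit $\varepsilon B$.

First, the mark-up at $B$ may be below $\varepsilon$ but comparable to it. This is unlikely when the scale of $\varepsilon$ is unknown.

Second, the mark-up may exceed $\varepsilon$ at $B$ but not at a somewhat smaller budget. She is then grouped with that smaller budget, and pays up to her ROI constraint. Each crossing of the level $\varepsilon$ helps only budgets within a constant factor of the crossing. A profitable threshold must therefore cross many times.

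**Theorem 3.4.** *Let $\mathcal B=[1,H]$. For every $n$ and $\xi>0$, the following hold in the unit-cost market.*

1. *If $H>1$, there is an i.i.d. prior under which, for every $k$, every auction with $k$ pieces earns at most*
$$\left(\frac{k\,(1-H^{-1/k})}{\ln H}+\xi\right)\mathbb E[\mathrm{OPT}].$$
2. *There is an i.i.d. prior under which every auction with one piece earns at most*
$$\left(\frac1{2+\ln H}+\xi\right)\mathbb E[\mathrm{OPT}].$$

By linearity, Theorems 3.2 and 3.4 also hold for lotteries over the auctions concerned.

## 4 Truthful Auction Design

We now match these bounds in arbitrary markets. For $\eta\ge0$, define
$$h_i(u)=\min\Big\{\frac1{R_i},\frac{B_i}{u}\Big\},\qquad h_i(0)=\frac1{R_i},$$
$$\Phi_\eta(a)=\sum_i\Big(\int_0^{v_i(a)}h_i(u)\,du-c_i(a)\Big)-\frac{\eta}{2m}\sum_{i,j}a_{i,j}^2 .$$
Note that $u\,h_i(u)=\ell_i(u)$.

Without the costs and the quadratic term, maximizing $\Phi_\eta$ is equivalent to the market clearing program of Conitzer et al. [2022] and Liu et al. [2026]. The quadratic term removes ties, which would otherwise allow misreports (Appendix B).

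> **Algorithm 1: A Family of Rounded Market Auctions**
>
> **Input:** Reports $\boldsymbol t$, a number $\eta>0$, and closed sets $S_i\subseteq[0,\infty)$ containing $0$. The set $S_i$ may depend on $\boldsymbol t_{-i}$ but not on $t_i$.
>
> 1. Compute the unique allocation $a$ that maximizes $\Phi_\eta$, and put $V_i=v_i(a)$.
> 2. For each $i$, put $y_i=\max(S_i\cap[0,V_i])$.
> 3. Multiply row $i$ of $a$ by $z_i=y_i/V_i$, with $z_i=0$ if $V_i=0$. Leave the rest unsold.
> 4. Charge $p_i=\min\{B_i,\ y_i/R_i\}$.

Line 1 settles the competition between bidders. Lines 2 and 3 round each value down, which saves cost. Line 4 is the maximum payment rule of Xing et al. Under this rule, a bidder with a lax target keeps paying her whole budget after the rounding.

For fixed $\boldsymbol t_{-i}$, let $G_i(B)$ be the supremum of $V_i$ over all reports with budget $B$.

**Theorem 4.1.** *Algorithm 1 is truthful. The function $G_i(B)$ is non-decreasing, $G_i(B)/B$ is non-increasing, and*
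$$\operatorname{thr}_i(B)=\frac{\max(S_i\cap[0,G_i(B)])}{B}.$$

The next lemma reduces the profit in any market to two conditions on each scaling factor. Let
$$\tau_i=R_i\,h_i(V_i)\in(0,1],\qquad K(\tau,z)=\min\{z(1-\tau),\ \tau(1-z)\}.$$
When $\tau_i<1$, bidder $i$ could still pay her whole budget for a $\tau_i$ fraction of $V_i$.

**Lemma 4.2.** *Let $a$ maximize $\Phi_\eta$ for some $\eta\ge0$, and let $\beta\in[0,1]$. Scale row $i$ by a random $z_i\in[0,1]$ and charge $\ell_i(z_iV_i)$. Suppose that every bidder with $V_i>0$ satisfies*
$$\mathbb E[z_i]\ge\beta,\qquad \mathbb E[K(\tau_i,z_i)]\ge\beta\,\tau_i(1-\tau_i).\tag{1}$$
*Then the expected profit is at least $\beta\,\mathrm{OPT}-\eta$. In every realization, each bidder's payment covers her cost.*

The first condition preserves the profit that the market already makes. The second extracts the profit that the market leaves with budget-constrained bidders. A geometric grid of ratio $e^{L_0}\approx4.92$ balances the two.

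**The grid auction.** Draw $U$ uniformly from $(0,1]$, and give every bidder the set
$$S=\{0\}\cup\{e^{(s+U)L_0}:s\in\mathbb Z\}.$$
To avoid the additive loss, we let $\eta$ tend to zero. Let $V_i^\eta$ be the value in Line 1. Say that $y$ is *granted* to bidder $i$ if $V_i^\eta\ge y$ for all sufficiently small $\eta>0$.

Take the maximizer of $\Phi_0$ with least Euclidean norm. Scale row $i$ down to the largest granted $y_i\in S$, and charge $\ell_i(y_i)$. This is ordinary rounding down, except when the market value is exactly a grid point.

**Theorem 4.3.** *Let $\mathcal B=(0,\infty)$. In every market, the grid auction is well defined and truthful for every $U$. At every type profile, its expected profit is at least $\mathrm{OPT}/2$.*

When the number of pieces is limited, we place the offered values relative to $G_i(1)$, which does not depend on bidder $i$'s report.

**Theorem 4.4.** *Let $\mathcal B=[1,H]$ and $\eta>0$. Each choice below makes Algorithm 1 earn at least $\beta\,\mathrm{OPT}-\eta$ in expectation, in every market and at every profile.*

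1. ***Fixed cap.*** *Take $S_i=[0,\frac{H}{1+H}G_i(1)]$. The auction has one piece, and $\beta=1/(1+H)$.*
2. ***Random cap.*** *Let $\beta=1/(2+\ln H)$. Let $\gamma$ equal $1/2$ with probability $2\beta$, and give it density $\beta/\gamma$ on $[1,H]$. Take $S_i=[0,\gamma G_i(1)]$. Every auction drawn has one piece.*
3. ***Truncated grid.*** *Let $L\ge M\ge L_0$ and $kL\ge\ln H+M$. Draw $U$ uniformly from $(0,1]$, put $\gamma_i=G_i(1)e^{UL-M}$, and take*
$$S_i=[0,\gamma_i]\cup\{\gamma_ie^{sL}:s=1,\dots,k-1\}.$$
*Every auction drawn has $k$ pieces, and $\beta=(1-e^{-M})/L$.*

Part 1 matches Theorem 3.3. Under any prior, some draw of a lottery does at least as well as the average. Together with Section 3, this determines the profit ratios.

**Corollary 4.5.** *For every $H\ge1$,*
$$\alpha(\infty,H)=\frac12,\qquad \alpha(1,H)=\frac1{2+\ln H}.$$
*As $H\to\infty$, uniformly in $k\ge1$,*
$$\alpha(k,H)=\Big(1-O\Big(\frac{\ln\ln H}{\ln H}\Big)\Big)\min\Big\{\frac12,\ \frac{k(1-H^{-1/k})}{\ln H}\Big\}.$$
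*Moreover, $\alpha(k,H)<1/2$ if $k<(\ln H)/L_0$, and $\alpha(k,H)=1/2$ if $k\ge1+(\ln H)/L_0$.*

## 5 Numerical Values

The table evaluates the proved bounds on $\alpha(k,1000)$, rounded outwards. For $2\le k\le5$ we use $L=(\ln H+M)/k$, with $M=2.3$ for $k\le4$ and $M=1.7$ for $k=5$.

| Pieces $k$ | 1 | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|---|
| Ratio at least | 0.112 | 0.195 | 0.293 | 0.390 | 0.474 | 0.5 |
| Ratio at most | 0.113 | 0.281 | 0.391 | 0.477 | 0.5 | 0.5 |

Thus, when budgets span three orders of magnitude, monotone thresholds lose more than a factor of four in the worst case.

## 6 Related Work

Balseiro et al. [2022] studied revenue-optimal auctions with public budgets and private ROI targets. Xing et al. [2023] made both constraints private. The bidder model, the threshold function, the maximum payment rule and the content of Lemma 3.1 are theirs. Lu, Xu and Zhang [2023] began the worst-case comparison with first-best revenue for such bidders.

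The closest guarantee is that of Liu, Shen and Wang [2026], who obtain half of the first-best revenue without costs and without a random draw. Their program builds on Eisenberg and Gale [1959] and is closely related to first-price pacing [Conitzer et al., 2022]. Alimohammadi, Mehta and Perlroth [2023] analysed the incentives of first-price auctions with uniform bidding. Line 1 of our algorithm comes from this line of work. Theorem 4.3 extends the fraction $1/2$ to arbitrary public costs, where market clearing can earn nothing, and Theorem 3.3 shows that a prior-free extension must use a random draw.

Abrams and Schwarz [2007] introduced user costs into ad auctions. Deng et al. [2023] studied them for auto-bidders with a normalized ROI target and no budgets. They obtain half of the net welfare in equilibrium, using cost multipliers chosen from the bidders' values. In our setting the targets and budgets are private, and the grid auction uses no advance information about them.

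Rounding to a randomly shifted geometric grid is a standard device, used for consensus estimates by Goldberg and Hartline [2003]. Our hard priors follow the equal-revenue method of competitive auctions [Goldberg et al., 2006]. The random cap resembles the random prices used for monopoly pricing over a known range [Eren and Maglaras, 2010].

## 7 Conclusion

We have determined the worst-case fraction of first-best profit that truthful auctions can earn from value maximizers with private budgets and ROI targets, for divisible items with public values and costs. It is one half, and reaching it requires a number of monotone pieces that grows logarithmically with the range of budgets. The irregular value grouping found by Xing et al. is therefore necessary for any constant guarantee over unbounded budgets.

Our analysis uses the fact that costs add across bidders. We leave open the case in which several ads share the cost of one page.

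## A Detailed Proofs for Results

### A.1 Proof of Lemma 3.1

Part 1 holds because type $(B,R)$ could make the report in question and obtain utility $v'$. Since every type can afford her own outcome, it follows that $v$ is non-decreasing in $B$ and non-increasing in $R$. Hence $g$ is non-decreasing.

Let $R<g(B)/B$. There are reports with budget $B$ whose values $v'$ exceed $BR$ and approach $g(B)$. Their payments are at most $B=\min\{B,v'/R\}$. Part 1 gives $v(B,R)=g(B)>BR$. For $R>g(B)/B$ we have $v(B,R)\le g(B)<BR$. This proves part 2.

For part 3, the payment of $(B,R)$ is at most $v(B,R)/R\le B'$. Apply part 1 to the type $(B',R)$. ∎

### A.2 Proof of Theorem 3.2

We first set up notation for all three impossibility proofs. In the unit-cost market, fix a bidder and the other reports. For a type $(B,R)$ with $R<1$, value $v$ and payment $p$, define the *normalized profit*
$$r(B,R)=\frac{p-v}{B(1-R)}\le1.$$
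The constraints $p\le v/R$ and $p\le B$ give
$$r(B,R)\le\frac{v}{RB},\qquad r(B,R)\le\frac{1-v/B}{1-R}.\tag{2}$$

Let $\sigma$ be a probability measure on types under which $1-R$ is bounded below by a positive constant. Draw types i.i.d. from the prior proportional to $\sigma/(B(1-R))$. Conditional on the other reports, a bidder's expected contribution to profit is
$$\mathbb E_\sigma[r]\cdot\mathbb E[B(1-R)].$$
So any bound on $\mathbb E_\sigma[r]$ that holds for every bidder and all other reports also bounds $\mathbb E[\text{profit}]/\mathbb E[\mathrm{OPT}]$.

Now let $\delta<1/2$, and let $\sigma$ be uniform on $(1,1-\delta)$ and $(1,\delta)$. Put $v=v(1,1-\delta)$. Since $v(1,\delta)\ge v$, the bounds (2) give
$$r(1,1-\delta)+r(1,\delta)\le\frac{v}{1-\delta}+\frac{1-v}{1-\delta}=\frac1{1-\delta}.$$
Take $\delta$ small. ∎

### A.3 Proof of Theorem 3.3

Put $v=v(H,1-\delta)$. If $v\le H/(1+H)$, the first bound in (2) shows that $(H,1-\delta)$ is the required type.

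Otherwise, let
$$B=\min\big\{H,\ \max\{1,\ v/(1-\delta)\}\big\}.$$
The payment of $(H,1-\delta)$ is at most $\min\{H,v/(1-\delta)\}\le\min\{B,v/\delta\}$. Hence $v(B,\delta)\ge v$. Also
$$v/B\ge\min\{v,1-\delta\}\ge H/(1+H).$$
The second bound in (2) shows that $(B,\delta)$ is the required type. Both candidate types have $\mathrm{OPT}\ge\delta$. ∎

### A.4 Proof of Theorem 3.4

Fix $\delta<1/2$ and put $D=\ln(1/\delta)$. Let $\varepsilon$ have density $1/(D\varepsilon)$ on $[\delta^2,\delta]$, independently of the budget, and put $R=1-\varepsilon$. Write
$$d(B)=1-g(B)/B,\qquad J_\varepsilon=\{B\in[1,H]:d(B)>\varepsilon\}.$$
For each $B$, the event $d(B)=\varepsilon$ has probability zero. We treat the other two cases separately.

**Budgets with $d(B)<\varepsilon$.** Here $v(B,R)=g(B)$ by Lemma 3.1, so (2) gives $r\le d(B)/\varepsilon$. For every $B$,
$$\mathbb E_\varepsilon\big[r(B,1-\varepsilon)\,\mathbb I(d(B)<\varepsilon)\big]\le\frac1D.\tag{3}$$
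Indeed, the left side is non-positive if $d(B)\le0$. Otherwise it is at most $\frac1D\int_{d(B)}^\infty d(B)\,\varepsilon^{-2}d\varepsilon=\frac1D$.

**Budgets in $J_\varepsilon$.** The set $J_\varepsilon$ meets each monotone piece in an interval, so it has at most $k$ connected components. Let $I$ be a component, with infimum $b$. We claim that
$$v(B,R)/R\le b\qquad\text{for all }B\in I.\tag{4}$$

Put $B'=v(B,R)/R$. Since $d(B)>\varepsilon$, we have $B'\le g(B)/R<B$. Suppose that $B'>b$. Then $B'\in I$. But Lemma 3.1(3) gives $g(B')\ge B'R$, which means $d(B')\le\varepsilon$. This contradiction proves (4). By (2), it follows that $r(B,R)\le b/B$ on $I$.

**Part 1.** Under $\sigma$, give $B$ density $1/(B\ln H)$ on $[1,H]$. A component $I$ with $x_I=\int_I dB/B$ satisfies
$$\int_I r(B,R)\,\frac{dB}B\le\int_I\frac{b\,dB}{B^2}=1-e^{-x_I}.$$
There are at most $k$ components, and $\sum_Ix_I\le\ln H$. By concavity, their total is at most $k(1-H^{-1/k})$. Together with (3),
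$$\mathbb E_\sigma[r]\le\frac{k(1-H^{-1/k})}{\ln H}+\frac1D.$$
Take $\delta$ small.

**Part 2.** Let $\nu$ be the measure $dB/B$ on $[1,H]$ plus a unit atom at $H$. It has mass $1+\ln H$, and
$$\int_{[b,H]}\frac{d\nu(B)}B=\frac1b\qquad\text{for all }b\in[1,H].$$
Weight the types $(B,1-\varepsilon)$ by $\nu$ times the law of $\varepsilon$. Add a unit atom at the type $(1,\delta)$, and divide by $2+\ln H$ to obtain $\sigma$.

The added type satisfies $r(1,\delta)\le d(1)/(1-\delta)$. If $g(1)>\delta$, this follows from Lemma 3.1 and (2). Otherwise the right side is at least $1$.

We claim that for every $\varepsilon$,
$$r(1,\delta)+\int_{J_\varepsilon}r(B,1-\varepsilon)\,d\nu(B)\le\frac1{1-\delta}.$$
Since $k=1$, the set $J_\varepsilon$ is an interval or is empty.

- If $1\notin J_\varepsilon$, then $d(1)\le\delta$, so the first term is at most $\delta/(1-\delta)$. The integral is at most $1$, because $r\le b/B$.
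- If $1\in J_\varepsilon$, then (4) holds with $b=1$. Lemma 3.1(3) gives $v(B,R)\le g(1)$ on $J_\varepsilon$. By (2), the integral is at most $g(1)/(1-\delta)$. Finally, $d(1)+g(1)=1$.

Together with (3), this gives
$$\mathbb E_\sigma[r]\le\frac1{(1-\delta)(2+\ln H)}+\frac1D.$$
Take $\delta$ small. ∎

### A.5 Proof of Theorem 4.1

We first show that a larger market value comes with a strictly larger unit price.

**Lemma A.1.** *Fix $\eta>0$, a bidder and the other reports. Suppose that two of her reports, with functions $h,\ell$ and $\tilde h,\tilde\ell$, give market values $V<\tilde V$. Then $h(V)<\tilde h(\tilde V)$, and $\ell(y)<\tilde\ell(y)$ for every $y\in(V,\tilde V]$.*

*Proof.* Let $a\ne\tilde a$ be the two maximizers, and put $\Delta=\tilde V-V$. Let $\Psi(s)$ be the value of $\Phi_\eta$ at $(1-s)a+s\tilde a$, with this bidder's integral omitted. The function $\Psi$ is the same for both reports. It is differentiable and strictly concave.

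Optimality of $a$ and of $\tilde a$ gives
$$\Delta\,h(V)+\Psi'(0)\le0\le\Delta\,\tilde h(\tilde V)+\Psi'(1).$$
Since $\Psi'(1)<\Psi'(0)$, we obtain $h(V)<\tilde h(\tilde V)$. Both functions are non-increasing, so
$$h(y)\le h(V)<\tilde h(\tilde V)\le\tilde h(y).$$
Multiply by $y$. ∎

*Proof of Theorem 4.1.* Line 4 satisfies the constraints of a truthful bidder. Suppose that she receives $y$, and that a misreport yields $\tilde y>y$. Since $\tilde y\in S_i$, Line 2 implies $V<\tilde y\le\tilde V$. By Lemma A.1 she then pays $\tilde\ell(\tilde y)>\ell(\tilde y)$, so her utility is $-\infty$. Hence the auction is truthful.

In particular, Lemma 3.1 applies to the auction with $S_i=[0,\infty)$. So $G_i$ is non-decreasing, and
$$V_i=G_i(B)\quad\text{whenever }R<G_i(B)/B.\tag{5}$$
Thus the supremum defining $G_i(B)$ is attained. Rounding down is monotone, so Lemma 3.1(2) gives the formula for the threshold.

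It remains to compare $G_i(B)/B$ at budgets $B<\tilde B$. Write $G=G_i(B)$ and $\tilde G=G_i(\tilde B)$. If $G=\tilde G$, there is nothing to prove. Otherwise, choose $R<\tilde G/\tilde B$ so small that the reports $(B,R)$ and $(\tilde B,R)$ have market values $G$ and $\tilde G$. Lemma A.1 gives
$$h(G)<\tilde h(\tilde G)=\tilde B/\tilde G<1/R.$$
Therefore $G>0$ and $h(G)=B/G$. Hence $G/B>\tilde G/\tilde B$. ∎

### A.6 Proof of Lemma 4.2

Put
$$\mu_i=h_i(V_i),\qquad P_i=\mu_iV_i,\qquad s_i=P_i-c_i(a).$$
Optimality of $a$ implies that for every allocation $a^*$,
$$\sum_{i,j}\Big(\mu_iv_{i,j}-c_{i,j}-\frac\eta m a_{i,j}\Big)(a^*_{i,j}-a_{i,j})\le0.\tag{6}$$
Taking $a^*$ to be $a$ with row $i$ set to zero gives $s_i\ge0$.

Now take $a^*$ to be first-best. Since $\sum_{i,j}a_{i,j}a^*_{i,j}\le m$, inequality (6) gives
$$\sum_i\big(\mu_iv_i(a^*)-c_i(a^*)\big)\le\sum_is_i+\eta.$$

As $0<\mu_i\le1/R_i$, the function $\ell_i(v)-\mu_iv$ is maximized at $v=B_iR_i$. Its maximum is $(1-\tau_i)B_i$. This equals $(1-\tau_i)P_i$, because $\tau_i<1$ forces $P_i=B_i$. Therefore
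$$\mathrm{OPT}\le\sum_i\big((1-\tau_i)P_i+s_i\big)+\eta.\tag{7}$$

Whether $\tau_i<1$ or $\tau_i=1$, we have $\ell_i(zV_i)=P_i\min\{1,z/\tau_i\}$ for $z\in[0,1]$. So bidder $i$ contributes profit
$$\ell_i(z_iV_i)-z_ic_i(a)=\frac{P_i}{\tau_i}K(\tau_i,z_i)+z_is_i\ \ge0.$$
By (1), its expectation is at least $\beta((1-\tau_i)P_i+s_i)$. This also holds when $V_i=0$, since then $P_i=s_i=0$. Sum over $i$ and apply (7). ∎

### A.7 Proof of Theorem 4.3

We need two estimates for $K$.

**Lemma A.2.** *Let $\tau\in(0,1]$.*

1. *If $M\ge L_0$ and $b=e^{-M}$, then $\int_b^1K(\tau,z)\frac{dz}z\ge(1-b)\,\tau(1-\tau)$.*
2. *If $b\in(0,1]$, then $2K(\tau,b/2)+\int_b^1K(\tau,z)\frac{dz}z\ge\tau(1-\tau)$.*

*Proof.* For $\tau\ge b$, splitting the integral at $\tau$ gives
$$\int_b^1K(\tau,z)\frac{dz}z=\tau\ln\frac1\tau-b(1-\tau).\tag{8}$$

For part 1, the condition $M\ge L_0$ means $M\ge2(1-b)$. If $\tau\le b$, the integral equals $\tau(M-1+b)\ge\tau(1-b)$, which suffices. If $\tau\ge b$, then by (8) we must show that
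$$f(\tau)=\ln\frac1\tau-\frac{b(1-\tau)}\tau-(1-b)(1-\tau)\ge0.$$
We have
$$f'(\tau)=\frac{(1-\tau)\,\big(b-(1-b)\tau\big)}{\tau^2}.$$
So $f$ first increases and then decreases, and its minimum on $[b,1]$ is at an endpoint. The endpoint values are $f(1)=0$ and $f(b)=M-(1-b)-(1-b)^2\ge0$.

For part 2, suppose first that $\tau\ge b$. Then $2K(\tau,b/2)=b(1-\tau)$. By (8), the left side equals $\tau\ln(1/\tau)\ge\tau(1-\tau)$. If $\tau<b$, the first term alone suffices:
$$2K(\tau,b/2)=\min\{b(1-\tau),\ \tau(2-b)\}\ge\tau(1-\tau).\qquad∎$$

*Proof of Theorem 4.3.* Let $a^\eta$ maximize $\Phi_\eta$ for $\eta>0$. Let $a^0$ be the maximizer of $\Phi_0$ with least norm. It is unique because the maximizers form a compact convex set.

The inequalities $\Phi_\eta(a^\eta)\ge\Phi_\eta(a^0)$ and $\Phi_0(a^\eta)\le\Phi_0(a^0)$ imply that $\|a^\eta\|\le\|a^0\|$, and that $\Phi_0(a^\eta)\to\Phi_0(a^0)$ as $\eta\to0$. Hence every limit point of $a^\eta$ is $a^0$, and $V_i^\eta\to V_i^0:=v_i(a^0)$.

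It follows that every $y<V_i^0$ is granted and no $y>V_i^0$ is granted. The value $0$ is always granted. So the largest granted point of $S$ exists, and scaling row $i$ of $a^0$ delivers it.

For truthfulness, suppose that a misreport yields a larger value $y$. Then $y$ is granted under the misreport but not under the true report. So some $\eta>0$ has $V_i^\eta<y\le\tilde V_i^\eta$. By Lemma A.1, the payment $\tilde\ell(y)$ exceeds $\ell(y)$, and the misreport has utility $-\infty$.

For the profit, fix a profile and a bidder with $V_i^0>0$. With probability one, $V_i^0\notin S$. Hence $\ln(1/z_i)$ is uniform on $[0,L_0]$, and $\mathbb E[z_i]=\rho(L_0)=1/2$. By Lemma A.2(1),
$$\mathbb E[K(\tau_i,z_i)]\ge\rho(L_0)\,\tau_i(1-\tau_i)=\tfrac12\tau_i(1-\tau_i).$$
Apply Lemma 4.2 with $\eta=0$ and $\beta=1/2$. ∎

### A.8 Proof of Theorem 4.4

**Number of pieces.** For a cap $c$, Theorem 4.1 gives the threshold $\min\{G_i(B),c\}/B$, which is non-increasing.

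For the truncated grid, the threshold has this form on the interval where $G_i(B)<\gamma_ie^L$. The remaining budgets split into at most $k-1$ intervals, on each of which the threshold is a constant divided by $B$. When $k=1$ or $G_i(1)=0$, the set $S_i$ is itself a cap.

**Profit.** We verify (1) for a bidder with $V_i>0$. Theorem 4.1 gives $V_i\le G_i(B_i)\le HG_i(1)$, so
$$x:=V_i/G_i(1)\in(0,H].$$
The second condition in (1) is trivial if $\tau_i=1$. If $\tau_i<1$, then $V_i>B_iR_i$, and (5) gives $V_i=G_i(B_i)\ge G_i(1)$. We may therefore assume $x\ge1$ when checking the second condition.

*Fixed cap.* Here $z_i=\min\{1,H/((1+H)x)\}\ge\beta$. If $x\ge1$, then also $1-z_i\ge\beta$. Hence
$$K(\tau_i,z_i)\ge\beta\min\{\tau_i,1-\tau_i\}\ge\beta\,\tau_i(1-\tau_i).$$

*Random cap.* Here $z_i=\min\{1,\gamma/x\}\ge\gamma/H$. Since $\mathbb E[\gamma]=\beta+\beta(H-1)=\beta H$, the first condition holds. If $x\ge1$, put $b=1/x$. Using $K(\tau_i,1)=0$, we get
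$$\mathbb E[K(\tau_i,z_i)]=\beta\Big(2K(\tau_i,b/2)+\int_b^1K(\tau_i,z)\frac{dz}z\Big).$$
Lemma A.2(2) gives the second condition.

*Truncated grid.* Let $q$ be the largest point of the full grid $\{\gamma_ie^{sL}:s\in\mathbb Z\}$ that is at most $V_i$. Then $u=\ln(V_i/q)$ is uniform on $[0,L)$.

Since $\gamma_ie^{kL}>HG_i(1)\ge V_i$, we have $q\in S_i$. Hence $z_i\ge e^{-u}$ and $\mathbb E[z_i]\ge\rho(L)\ge\beta$.

If $x\ge1$ and $u<M$, then $q>G_i(1)e^{-M}\ge\gamma_ie^{-L}$. So $q\ge\gamma_i$, and therefore $y_i=q$. Since $K\ge0$, Lemma A.2(1) gives
$$\mathbb E[K(\tau_i,z_i)]\ge\frac1L\int_{e^{-M}}^1K(\tau_i,z)\frac{dz}z\ge\beta\,\tau_i(1-\tau_i).$$

In all three cases, Lemma 4.2 completes the proof. ∎

### A.9 Proof of Corollary 4.5

Under any prior, fix a draw that does at least as well as the average, and let $\eta$ tend to zero. Theorems 4.3 and 4.4 then give lower bounds on $\alpha$. Theorems 3.2 and 3.4(2) give the matching upper bounds for $k=\infty$ and $k=1$.

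Put $x=\max\{L_0,(\ln H)/k\}$. Theorems 3.2 and 3.4(1) give $\alpha(k,H)\le\rho(x)$, which is the minimum in the statement. It is below $1/2$ when $k<(\ln H)/L_0$. When $k\ge1+(\ln H)/L_0$, Theorem 4.4(3) applies with $L=M=L_0$ and gives $1/2$.

Finally, suppose that $\ln\ln H\ge L_0$, and choose
$$M=\min\{x,\ln\ln H\},\qquad L=x\Big(1+\frac M{\ln H}\Big).$$
Then $L\ge M\ge L_0$ and $kL\ge\ln H+M$. Hence
$$\frac{\alpha(k,H)}{\rho(x)}\ge\frac{1-e^{-M}}{1-e^{-x}}\cdot\frac1{1+M/\ln H}\ge\frac{1-1/\ln H}{1+\ln\ln H/\ln H}.\qquad∎$$

## B Non-Truthfulness of Arbitrary Tie-Breaking

The following example shows why Algorithm 1 cannot simply use $\eta=0$.

**Example 1.** There is one item, with cost $0$ and value $1$ to each of two bidders. Both have type $(2,1)$. Run Algorithm 1 with $\eta=0$, $S_i=[0,\infty)$ and any rule for breaking ties.

Some bidder receives less than the whole item. Suppose that she reports $(1,1/2)$ instead. Her marginal term $h(u)=\min\{2,1/u\}$ exceeds her rival's marginal term $1$ for every $u<1$. The unique maximizer now gives her the whole item for a payment of $1$. This satisfies her true constraints, so the misreport is profitable.
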